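# Quantum Best-Arm Identification Without Variable-Time Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, You, Li, and Childs proved that $\tilde O\bigl(\sqrt{\sum_{i=2}^n\Delta_i^{-2}}\bigr)$ quantum queries suffice to find the best of $n$ arms with fixed confidence, where $\Delta_i$ is the gap between the best and the $i$-th best mean reward. They also proved this optimal up to poly-logarithmic factors. We give a short proof of their theorem whose only imported quantum result is ordinary amplitude estimation. Our algorithm repeatedly samples a few arms, takes their highest estimate as a threshold, and applies one Grover step toward the estimates that exceed it. The sum over the gaps then arises from a single union bound. A change of parameters removes $n$ from the logarithmic factors, which answers a question of the same authors.

## Introduction

Best-arm identification is the basic exploration problem for multi-armed bandits: among $n$ coins of unknown bias, find the one with the largest bias. Its cost depends on the instance, since a poor arm is easier to dismiss than a close competitor.

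Wang et al. (2021) showed that querying the arms in superposition reduces this instance-dependent cost quadratically. Their proof rests on variable-time amplitude amplification (VTAA; Ambainis 2012) and variable-time amplitude estimation (VTAE; Chakraborty, Gilyén, and Jeffery 2019), both substantial results in their own right. In this paper, we prove the same theorem without either tool.

**Problem setup.** There are $n\ge2$ Bernoulli arms with biases $p_i\in[0,1]$, and the best arm is unique. For the analysis only, we number the arms so that $p_1>p_2\ge\dots\ge p_n$, and write

$$\Delta_i:=p_1-p_i,\qquad H:=\sum_{i=2}^n\frac1{\Delta_i^2}.$$

A *query* is one use of the unitary

$$\mathcal O\colon|i\rangle_I|0\rangle_B|0\rangle_J\mapsto|i\rangle_I\bigl(\sqrt{p_i}\,|1\rangle_B|v_i\rangle_J+\sqrt{1-p_i}\,|0\rangle_B|u_i\rangle_J\bigr)$$

or of its inverse, where the junk states $|u_i\rangle,|v_i\rangle$ are arbitrary. The algorithm is told $n$ and a confidence parameter $\delta$, but nothing about the biases.

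**Contributions.** We give a new proof of the following result.

**Theorem 1** (Wang et al. 2021). *For every $\delta\in(0,1)$, some quantum algorithm finds the best arm within $\tilde O(\sqrt H)$ queries with probability at least $1-\delta$. This bound is optimal up to factors poly-logarithmic in $n$, $1/\delta$, and $1/\Delta_2$.*

The two halves are stated precisely as Theorems 2 and 3. As in the original, optimality means an $\Omega(\sqrt H)$ lower bound for every choice of biases bounded away from $0$ and $1$.

The original algorithm first locates a threshold between $p_2$ and $p_1$. To do so, it builds a variable-time threshold test, bounds the error in its output state, counts the passing arms with VTAE, and feeds the counts to two noisy binary searches. It then extracts the best arm with VTAA.

Our proof has none of these steps. We let the thresholds be sampled, and use three observations.

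1. A new sample beats the best of $K$ earlier samples with probability at most $1/(K+1)$. A Grover step toward such a rare event multiplies its probability by almost $9$, whatever the instance.
2. The probability of the best arm starts at $1/n$ and cannot exceed $1$. So within about $\log_9 n$ such steps, some threshold must reach $p_1$.
3. No arm's probability grows by more than a factor of $9$ per step. If the estimates become three times sharper at each step, arm $i$ is sampled while it still resembles the best arm with probability at most a multiple of $\Delta_i^{-2}$. Summing over $i$ gives $H$.

After two standard facts about quantum circuits, the upper bound is elementary probability. In particular, we never approximate a quantum state.

**Related work.** Classically, the complexity is $\tilde\Theta(H)$ (Even-Dar, Mannor, and Mansour 2002; Mannor and Tsitsiklis 2004). Favoring a top fraction of the arms while sharpening the estimates is the idea of median elimination (Even-Dar, Mannor, and Mansour 2002) and sequential halving (Karnin, Koren, and Somekh 2013). Our stopping rule is the usual comparison of a leader's lower confidence bound with its rivals' upper confidence bounds (e.g., Kalyanakrishnan et al. 2012).

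The later derivations of the $\tilde O(\sqrt H)$ bound that we know, for risk-sensitive bandits (Jannapureddy and Tseng 2026) and hidden-basis bandits (Heidari et al. 2027), keep the variable-time architecture of Wang et al.

The closest techniques come from quantum search. Interleaving single Grover steps with increasingly accurate tests is due to Høyer, Mosca, and de Wolf (2003). Ambainis, Kokainis, and Vihrovs (2023) used this recursion to simplify variable-time search; see also Schrottenloher and Stevens (2022). Our schedule of tripling costs and our product estimate (4) follow Ambainis, Kokainis, and Vihrovs. Their algorithm needs a fixed predicate and a bound on the sum of squared checking times. For bandits, these amount to a threshold between $p_2$ and $p_1$ and a bound on $H$, neither of which is given.

Taking thresholds from samples goes back to Dürr and Høyer (1996). Recently, Bae (2026) combined strict sampled thresholds with the same recursion to keep the marked probability small. That work uses an estimator of one fixed precision and finds an $\eta$-optimal arm with $O(\sqrt n/\eta)$ queries, a worst-case bound. What we add is a fresh best-of-$K$ threshold at each precision, and the resulting short analysis in terms of an unknown $H$.

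## Preliminaries

**Definitions and notations.** We write $[n]:=\{1,\dots,n\}$ and take $\log$ to base $2$. Circuits start in the all-zeros state $|0\rangle$, and measurements are in the computational basis. We will use

$$\max\{n/2,\ \Delta_2^{-2}\}\le H\le n\Delta_2^{-2}.\tag{1}$$

**Amplitude amplification and estimation.** We need two standard facts, both derived in Appendix A. The first is amplitude estimation, shifted to give an upper confidence bound.

**Lemma 1** (Scoring an arm). *For $\epsilon\in(0,1]$ and $\gamma\in(0,1/2]$, there is a unitary $\mathsf{Score}(\epsilon,\gamma)$ that makes $O(\epsilon^{-1}\log(1/\gamma))$ queries and maps $|i\rangle_I|0\rangle$ to $|i\rangle_I|\phi_i\rangle$ for every $i$. Measuring a designated register of $|\phi_i\rangle$ gives a number $x$, called the score, with*

$$\Pr[\,p_i\le x\le p_i+\epsilon\,]\ge1-\gamma.$$

**Lemma 2** (One Grover step). *Let $\mathcal B$ be a unitary circuit, and mark a known set of outcomes that has probability $q$ in $\mathcal B|0\rangle$. There is a unitary circuit $\mathsf{Grover}(\mathcal B)$, making three times as many queries as $\mathcal B$, in whose output the probability of each marked outcome is multiplied by $(3-4q)^2$ and that of each unmarked outcome by $(1-4q)^2$. Both factors are at most $9$.*

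## Simple Quantum Algorithm for Best-Arm Identification

This section proves the upper bound. Let $L:=\log(2/\delta)+\log\log(2/\Delta_2)$.

**Theorem 2.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 3 outputs the best arm after $O(\sqrt H\,L\log^3n)$ queries.*

The construction has two steps. First, we build a subroutine $\mathsf{Top}$ that returns a promising arm from a set, together with an upper bound on all biases in that set. Second, we call $\mathsf{Top}$ once to propose an arm and once more to bound its rivals. Throughout,

$$m:=\lceil\log_9(2n)\rceil,\qquad K:=100m,\qquad\gamma:=K^{-2}.$$

### The subroutine $\mathsf{Top}$

> **Algorithm 1:** $\mathsf{Top}(S,\epsilon)$
>
> **Input:** $S\subseteq[n]$ with $|S|\ge n-1$; precision $0<\epsilon\le1/2$.
>
> 1. Let $\mathcal A_0$ prepare the uniform superposition over $S$ in register $I$.
> 2. For each round $j=0,\dots,m-1$, with $\epsilon_j:=3^{-j}\epsilon$:
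>    - Let $\mathcal B_j$ be $\mathcal A_j$ followed by $\mathsf{Score}(\epsilon_j,\gamma)$ on $I$ and fresh registers.
>    - Run $\mathcal B_j$ independently $K$ times, each time measuring the arm $i$ and the new score $x$. Call each pair $(i,x)$ a *sample*. Let $\ell_j$ be the largest of these $K$ scores.
>    - Let $\mathcal A_{j+1}:=\mathsf{Grover}(\mathcal B_j)$, marking the outcomes whose new score is strictly greater than $\ell_j$.
> 3. Return a sample with the largest score over all rounds.

The thresholds $\ell_j$ are classical numbers written into the later circuits, so all $\mathcal A_j$ and $\mathcal B_j$ are unitary. The last circuit $\mathcal A_m$ is never run and appears only in the analysis.

**Lemma 3** (Correctness of $\mathsf{Top}$ at every precision). *With probability at least $0.94$, the score returned by $\mathsf{Top}(S,\epsilon)$ is at least $\max_{i\in S}p_i$.*

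**Lemma 4** (Correctness of $\mathsf{Top}$ at fine precision). *Suppose that*

$$\epsilon\le\epsilon^*:=\frac1{30}\sqrt{\frac n{KH}}.$$

*Then, with probability at least $0.98$, every sample $(i,x)$ of $\mathsf{Top}(S,\epsilon)$ with $i\ne1$ has $x\le p_1-\Delta_2/2$.*

**Lemma 5** (Complexity of $\mathsf{Top}$). *$\mathsf{Top}(S,\epsilon)$ always makes $O(\sqrt n\,\epsilon^{-1}m^2\log K)$ queries.*

Lemma 3 formalizes the first two observations of the introduction, and Lemma 4 the third. Because Lemma 3 holds for every $\epsilon$, we will not need to know $H$. The lemmas of this section are proved in Appendix B.

### Quantum algorithm for best-arm identification

> **Algorithm 2:** $\mathsf{Trial}(\epsilon)$
>
> 1. Let $c$ be the arm returned by $\mathsf{Top}([n],\epsilon)$.
> 2. Let $u$ be the score returned by $\mathsf{Top}([n]\setminus\{c\},\epsilon)$.
> 3. With $\eta:=\epsilon/\sqrt n$, run $\mathsf{Score}(\eta,0.01)$ on arm $c$ and measure its score $y$.
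> 4. If $y-\eta>u$, return $c$. Otherwise, return nothing.

> **Algorithm 3:** $\mathsf{BestArm}(\delta)$
>
> For each stage $s=1,2,\dots$:
>
> 1. Run $\mathsf{Trial}(2^{-s})$ independently $r_s:=\lceil8\ln(2s^2/\delta)\rceil$ times.
> 2. If more than half of these runs return the same arm, output it and stop.

**Lemma 6** (Correctness of $\mathsf{Trial}$). *For every $\epsilon\in(0,1/2]$, Algorithm 2*

1. *returns a suboptimal arm with probability at most $1/4$, and*
2. *returns the best arm with probability at least $3/4$ if $\epsilon\le\epsilon^*$.*

*Proof of Theorem 2.* Let $s^*$ be the first stage with $2^{-s^*}\le\epsilon^*$. By (1) we have $\epsilon^*<1/2$, so $2^{s^*}<2/\epsilon^*$.

Call a stage $s<s^*$ *bad* if at least half of its runs return suboptimal arms. Call stage $s^*$ *bad* if at most half of its runs return arm $1$. By Lemma 6 and Hoeffding's inequality, stage $s$ is bad with probability at most $e^{-r_s/8}\le\delta/(2s^2)$. These probabilities sum to less than $\delta$. If no stage is bad, the algorithm outputs arm $1$ by the end of stage $s^*$.

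Step 3 of a trial makes $O(\sqrt n/\epsilon)$ queries. By Lemma 5, the total cost of stages $1,\dots,s^*$ is therefore

$$\sum_{s\le s^*}r_s\cdot O\bigl(2^s\sqrt n\,m^2\log K\bigr)=O\bigl(r_{s^*}\sqrt H\,m^{5/2}\log K\bigr).$$

By (1), $s^*=O(\log(K/\Delta_2))$, so $r_{s^*}=O(L\log K)$. Finally, $m^{5/2}\log^2K=O(\log^3n)$. ∎

Wang et al. estimate the degree of their poly-logarithmic factor at about six. They ask whether it can be lowered, and whether $n$ can be removed from it. Theorem 2 lowers it. Letting the parameters of $\mathsf{Top}$ vary with the round removes $n$, as we show in Appendix C.

**Corollary 1.** *For every $\delta\in(0,1)$, some quantum algorithm finds the best arm within $O\bigl(\sqrt H\,L\log^3(2/\Delta_2)\bigr)$ queries with probability at least $1-\delta$.*

## Quantum Lower Bound

The second half of Theorem 1 is the following statement.

**Theorem 3.** *Let $p,\delta\in(0,1/2)$. Consider a quantum algorithm that outputs the best arm with probability at least $1-\delta$ on every bandit oracle with a unique best arm. For any biases $p_1>p_2\ge\dots\ge p_n$ in $[p,1-p]$, there is an oracle with these biases on which success within $T$ queries with probability at least $1-\delta$ requires*

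$$T\ge2\sqrt{p(1-p)}\,\bigl(\sqrt{1-\delta}-\sqrt\delta\bigr)\sqrt H.$$

We use the hard instances of Wang et al., which follow Mannor and Tsitsiklis (2004): one suboptimal arm is raised just above $p_1$. Once the biases are written as angles, the standard hybrid argument of Bennett et al. (1997) replaces the weighted adversary calculation. The proof is in Appendix D.

## Conclusions

The quadratic speedup for best-arm identification follows from amplitude estimation, single Grover steps, and sampled thresholds. We leave two questions open.

- What is the smallest possible overhead over $\sqrt H$? Search with unknown checking times needs an extra square root of a logarithm (Ambainis, Kokainis, and Vihrovs 2023). We do not know whether bandits do.
- Can sampled thresholds also simplify the hidden-basis algorithms of Heidari et al. (2027)? There, an arm cannot be removed by name as in Algorithm 2.

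## Appendix A. Preliminaries on Quantum Algorithms

### Proof of Lemma 1

We use the following published result.

**Theorem 4** (Amplitude estimation; Brassard et al. 2002, Theorem 12). *Suppose that a designated qubit of $|\psi\rangle$ reads $1$ with probability $p$. For every positive integer $M$, there is a circuit that uses one copy of $|\psi\rangle$ and $O(M)$ controlled reflections about $|\psi\rangle$, and whose measured output $\tilde p$ satisfies*

$$|\tilde p-p|\le\frac{2\pi\sqrt{p(1-p)}}M+\frac{\pi^2}{M^2}$$

*with probability at least $8/\pi^2$.*

Write $\mathcal O|i\rangle|0\rangle=|i\rangle|\psi_i\rangle$. Then

$$\mathcal O\,\bigl(\mathrm{Id}_I\otimes(2|0\rangle\langle0|-\mathrm{Id})_{BJ}\bigr)\,\mathcal O^\dagger=\sum_i|i\rangle\langle i|\otimes\bigl(2|\psi_i\rangle\langle\psi_i|-\mathrm{Id}\bigr),$$

and controlling the middle factor controls the whole reflection. So a single circuit applies Theorem 4 to every $|\psi_i\rangle$ and leaves $|i\rangle$ unchanged, whatever the junk.

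Take $M=O(1/\epsilon)$ large enough for error $\epsilon/2$. Run $O(\log(1/\gamma))$ copies on separate registers without measuring, and reversibly compute their median plus $\epsilon/2$. For each $i$ the copies are independent. Since $8/\pi^2>1/2$, Hoeffding's inequality gives the claim. ∎

### Proof of Lemma 2

Let $\Pi$ project onto the marked outcomes, let $|\psi\rangle:=\mathcal B|0\rangle$, and define

$$\mathsf{Grover}(\mathcal B):=\mathcal B\,(2|0\rangle\langle0|-\mathrm{Id})\,\mathcal B^\dagger\,(\mathrm{Id}-2\Pi)\,\mathcal B.$$

Its output is

$$(2|\psi\rangle\langle\psi|-\mathrm{Id})(\mathrm{Id}-2\Pi)|\psi\rangle=(3-4q)\,\Pi|\psi\rangle+(1-4q)(\mathrm{Id}-\Pi)|\psi\rangle.$$

Both coefficients lie in $[-3,3]$. ∎

## Appendix B. Proof Details of the Quantum Upper Bound

Let $w_j(i)$ be the probability of reading arm $i$ in $\mathcal A_j|0\rangle$. It is a function of $\ell_0,\dots,\ell_{j-1}$. Given the earlier rounds, the samples of round $j$ are independent and identically distributed. Each consists of an arm drawn from $w_j$ and a score for that arm as in Lemma 1.

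By Lemma 2, for any values of the thresholds, $w_j$ vanishes outside $S$ and

$$w_j(i)\le\frac{9^j}{|S|}\le\frac{2\cdot9^j}n.\tag{2}$$

### Proof of Lemma 3

Let $q_j$ be the probability of the marked outcomes in $\mathcal B_j|0\rangle$. It is a function of $\ell_0,\dots,\ell_j$. Its expectation is the probability that one more sample in round $j$ would score strictly higher than the $K$ actual samples. At most one of $K+1$ scores can be strictly the highest, so by symmetry

$$\mathbb E[q_j]\le\frac1{K+1}.\tag{3}$$

Let $b$ be an arm of largest bias in $S$, and suppose that the returned score is below $p_b$. Then $\ell_j<p_b$ for every $j$. By Lemma 1, the marked outcomes with arm $b$ have probability at least $(1-\gamma)w_j(b)$ in $\mathcal B_j|0\rangle$. Lemma 2 then gives

$$w_{j+1}(b)\ge9\,(1-\gamma)\bigl(1-\tfrac43q_j\bigr)^2\,w_j(b).$$

Put $Z:=\sum_{j<m}(\gamma+\frac83q_j)$. Since $w_0(b)\ge1/n$ and $9^m\ge2n$,

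$$1\ge w_m(b)\ge2\prod_{j<m}(1-\gamma)\bigl(1-\tfrac43q_j\bigr)^2\ge2(1-Z).\tag{4}$$

The last step applies the inequality $\prod_k a_k\ge1-\sum_k(1-a_k)$, valid for $a_k\in[0,1]$, to the factors $1-\gamma$ and $(1-\frac43q_j)^2\ge1-\frac83q_j$.

Thus failure implies $Z\ge1/2$. By (3), $\mathbb E[Z]\le3m/K=0.03$, so Markov's inequality bounds the failure probability by $0.06$. ∎

### Proof of Lemma 4

Call a sample $(i,x)$ of round $j$ *inaccurate* if $x>p_i+\epsilon_j$. The expected number of inaccurate samples is at most $mK\gamma=0.01$.

Call the sample *early* if $i\ne1$ and $\epsilon_j>\Delta_i/2$. The latter condition says that $9^j<4\epsilon^2/\Delta_i^2$. By (2), the expected number of early samples is at most

$$\sum_{i=2}^n\ \sum_{j:\,\epsilon_j>\Delta_i/2}K\cdot\frac{2\cdot9^j}n\ \le\ \frac{2K}n\sum_{i=2}^n\frac98\cdot\frac{4\epsilon^2}{\Delta_i^2}\ =\ \frac{9K\epsilon^2H}n\ \le\ 0.01.\tag{5}$$

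So with probability at least $0.98$ there is no sample of either kind. In that case every sample with $i\ne1$ has

$$x\le p_i+\Delta_i/2=p_1-\Delta_i/2\le p_1-\Delta_2/2.\qquad∎$$

### Proof of Lemma 5

Let $t_j$ be the number of queries made by $\mathcal B_j$, with $t_{-1}:=0$. Lemmas 1 and 2 give

$$t_j=3t_{j-1}+O(3^j\epsilon^{-1}\log K),$$

so $t_j=O(m3^j\epsilon^{-1}\log K)$. The total is $K\sum_{j<m}t_j$, and the claim follows from $K=100m$ and $3^m=O(\sqrt n)$. ∎

### Proof of Lemma 6

For the first claim, condition on any $c\ne1$. Then arm $1$ belongs to the set in the second call to $\mathsf{Top}$. By Lemmas 3 and 1, except with probability $0.06+0.01$,

$$u\ge p_1>p_c\ge y-\eta,$$

and the trial returns nothing.

For the second claim, apply Lemmas 3 and 4 to the first call. Except with probability $0.06+0.02$, the returned score is at least $p_1$ and no sample of a suboptimal arm scores that high. Hence $c=1$.

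Given $c=1$, the second call samples only suboptimal arms. Also $\eta\le1/(30\sqrt H)<\Delta_2/2$ by (1). By Lemmas 4 and 1, except with probability $0.02+0.01$,

$$u\le p_1-\Delta_2/2<p_1-\eta\le y-\eta.$$

The trial therefore returns arm $1$ with probability at least $0.89$. ∎

## Appendix C. Removing $n$ from the Logarithmic Factors

This appendix is not needed for Theorem 1.

*Proof of Corollary 1.* In round $j$ of Algorithm 1, replace $K$, $\gamma$, and $\epsilon_j$ by

$$K_j:=400\min\{j+1,\,m-j\}^2,\qquad\gamma_j:=K_j^{-2},\qquad\epsilon_j:=(j+1)^2\,3^{-j}\epsilon\le1.$$

Algorithms 2 and 3 are unchanged. Write $\lambda:=\log(2/\Delta_2)\ge1$. We revisit each lemma.

*Lemma 3.* We have $\sum_j1/K_j\le\frac2{400}\cdot\frac{\pi^2}6<0.01$. So $Z:=\sum_j(\gamma_j+\frac83q_j)$ still has $\mathbb E[Z]\le3\sum_j1/K_j\le0.03$, and the same proof applies.

*Lemma 4.* The expected number of inaccurate samples is at most $\sum_jK_j\gamma_j\le0.01$. If $\epsilon_j>\Delta_i/2$, then $(j+1)^23^{-j}>\Delta_2$, so $j+1=O(\lambda)$. Every such round therefore has

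$$K_j=O(\lambda^2)\qquad\text{and}\qquad9^j=O(\lambda^4\epsilon^2/\Delta_i^2).$$

Summing the geometric series as in (5) bounds the expected number of early samples by $O(\lambda^6\epsilon^2H/n)$. Thus Lemma 4 holds with $\epsilon^*:=\kappa\lambda^{-3}\sqrt{n/H}$, for a small enough absolute constant $\kappa\le1/30$.

*Lemma 5.* The recurrence now gives

$$t_j=\sum_{k\le j}3^{j-k}\,O\Bigl(\frac{\log K_k}{\epsilon_k}\Bigr)=O\Bigl(\frac{3^j}\epsilon\sum_{k\ge0}\frac{\log(k+2)}{(k+1)^2}\Bigr)=O\Bigl(\frac{3^j}\epsilon\Bigr).$$

So $\mathsf{Top}$ makes $\sum_{j<m}K_jt_j=O\bigl(\epsilon^{-1}\sum_{j<m}(m-j)^23^j\bigr)=O(\sqrt n/\epsilon)$ queries.

*Lemma 6.* The same proof applies, since $\epsilon\le\epsilon^*$ still implies $\eta\le1/(30\sqrt H)$.

The proof of Theorem 2 now gives a cost of $O(r_{s^*}\sqrt n/\epsilon^*)=O(r_{s^*}\lambda^3\sqrt H)$. By (1), $2^{s^*}=O(\lambda^3/\Delta_2)$, so $s^*=O(\lambda)$ and $r_{s^*}=O(L)$. ∎

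## Appendix D. Proof Details of the Quantum Lower Bound

*Proof of Theorem 3.* Write $p_i=\sin^2\theta_i$ with $\theta_i\in(0,\pi/2)$. Let $R(\theta)$ be the rotation of the plane by $\theta$, acting on register $B$, and take the junk-free oracle

$$\mathcal O:=\sum_i|i\rangle\langle i|\otimes R(\theta_i).$$

Fix $\theta\in(\theta_1,\pi/2)$. For $i\ge2$, let $\mathcal O_i$ be this oracle with $\theta_i$ replaced by $\theta$, so that $i$ is its unique best arm. The difference $\mathcal O_i-\mathcal O$ is supported on index $i$ and has norm at most $\theta-\theta_i$. The same holds for inverse and controlled queries.

Cut the algorithm off before query $T+1$ and defer its measurements. Let $|\Psi\rangle$ and $|\Psi_i\rangle$ be its final states under $\mathcal O$ and $\mathcal O_i$. The output "arm $1$" has probability at least $1-\delta$ in the former and at most $\delta$ in the latter. Hence

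$$\bigl\||\Psi\rangle-|\Psi_i\rangle\bigr\|\ge d:=\sqrt{1-\delta}-\sqrt\delta.$$

In the run with $\mathcal O$, let $a_{i,t}$ be the norm of the component with query index $i$ just before query $t$, so that $\sum_ia_{i,t}^2\le1$. Replace $\mathcal O$ by $\mathcal O_i$ one query at a time, starting from the last. The triangle and Cauchy–Schwarz inequalities give

$$\frac{d^2}{(\theta-\theta_i)^2}\le\Bigl(\sum_{t=1}^Ta_{i,t}\Bigr)^2\le T\sum_{t=1}^Ta_{i,t}^2.$$

Summing over $i\ge2$ and letting $\theta$ decrease to $\theta_1$ yields

$$d^2\sum_{i=2}^n(\theta_1-\theta_i)^{-2}\le T^2.$$

On $[\theta_i,\theta_1]$, the derivative of $\sin^2$ is at least $2\sqrt{p(1-p)}$. Therefore $\theta_1-\theta_i\le\Delta_i/\bigl(2\sqrt{p(1-p)}\bigr)$, and $T\ge2\sqrt{p(1-p)}\,d\,\sqrt H$. ∎
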